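\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Tm}{{\bf Theorem}}[section]
\newtheorem{Pn}[Tm]{{\bf Proposition}}
\newtheorem{Dn}[Tm]{{\bf Definition}}
\newtheorem{Rk}[Tm]{{\bf Remark}}
\numberwithin{equation}{section}

\newcommand{\W}{\widetilde{\mathcal W}}
\newcommand{\SK}{\widetilde{\mathcal S}}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\CC}{\mathcal C}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathsf D}
\newcommand{\LL}{\mathsf L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\title[A Denjoy theorem for non-commutative white noise]
{A Denjoy theorem for the non-commutative white noise space, with
applications to free groups and linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
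\keywords{non-commutative white noise space, quasi-analytic class,
Atiyah property, Riccati equation}
\subjclass{Primary: 46L54, 60H40. Secondary: 26E10, 93B07}

\begin{document}

\begin{abstract}
An element of the non-commutative white noise space whose chaos
components decrease rapidly is a bounded operator in the von Neumann
algebra of a free semicircular family. We prove that a matrix of such
operators has integer von Neumann rank if its components of order $k$
have $L^2$-norm $O(\exp(-\delta k/\log k))$ for some $\delta>0$. This
fails for the rate $\exp(-k/(\log k)^\gamma)$ whenever $\gamma>1$. In
particular, every nonzero Kondratiev test function is an injective
operator. The same threshold in $\gamma$ holds for the Atiyah problem
on free groups, where the known sufficient condition was exponential
decay. The proof rests on a Riccati equation and an index inequality.
We apply the result to observability and realization of linear systems.
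\end{abstract}

\maketitle

\section{Introduction}

Alpay and Salomon \cite{AS} constructed a Gelfand triple
$(\SK_1,\W,\SK_{-1})$ of test functions, random variables and
distributions over the full Fock space. They proved that $\SK_{-1}$ is
an algebra for the Wick product, in which an element is invertible
exactly when its expectation is nonzero, and they based a theory of
linear systems on this fact. The Fock space also carries the operator
product of free probability. For that product the expectation does not
decide invertibility, and a nonzero random variable may vanish on a
nonzero projection. We show that a test function cannot do so, and we
study how much decay of the chaos expansion is needed for this
identity theorem and for its matrix version.

The introduction has three parts. The first recalls the situation in
one variable, the second sets up the non-commutative problem and
reviews earlier work, and the third states the results.

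\subsection{The commutative case}
Denjoy \cite{De} proved that a function satisfying
$\|\varphi^{(k)}\|_\infty\le C^{k}(k\log k)^k$ for $k\geq2$ is
determined by its Taylor series at a point. These bounds hold for a
periodic function with Fourier coefficients
$O(\exp(-\delta|k|/\log|k|))$. Such a function is therefore either zero
or nonzero almost everywhere. Applying this to minors, one sees that a
matrix of such functions has almost everywhere constant rank. In the
other direction we will use the following result.

\begin{Tm}[Ingham \cite{In}]\label{ingham}
Let $\eta$ be a positive function on $[0,\infty)$ which decreases to
$0$ and satisfies $\int_1^\infty\eta(t)\,dt/t<\infty$. Then every open
interval contains the support of a nonzero continuous function
$\varphi$ with $|\widehat\varphi(t)|\le C\exp(-|t|\eta(|t|))$.
\end{Tm}

\subsection{The non-commutative white noise space and the von Neumann rank}
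Let $\widetilde\ell$ be the free monoid on letters $z_1,z_2,\dots$. The
white noise space is $\W=\ell^2(\widetilde\ell)$, with orthonormal basis
$(e_\alpha)$ and vacuum vector $\one$. We write $e_j$ for $e_{z_j}$. The
Wick product is given by $e_\alpha\otimes e_\beta=e_{\alpha\beta}$, and the
number operator by $Ne_\alpha=|\alpha|e_\alpha$. The component of $f$ in
$\ker(N-k)$ is denoted by $f_{[k]}$. Put
\[
l_jf=e_j\otimes f,\qquad r_jf=f\otimes e_j,\qquad s_j=l_j+l_j^* .
\]
The $s_j$ are free semicircular elements. They generate a von Neumann
algebra $\M$ with trace $\tau(x)=\langle x\one,\one\rangle$, and we
identify $x\in\M$ with $x\one\in\W$. We write $\|\cdot\|_2$ for the norm of
$\W$ and $\|\cdot\|$ for the operator norm. By \cite[Theorem 5.3.4]{BS},
\begin{equation}\label{haag}
\|f_{[k]}\|\le(k+1)\|f_{[k]}\|_2 .
\end{equation}
Thus a vector with rapidly decreasing components belongs to $\M$.

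\begin{Dn}
For $\gamma\ge0$, $\Q_\gamma$ is the set of $f\in\W$ for which there are
$C,\delta>0$ such that
\[
\|f_{[k]}\|_2\le C\exp\Big(-\frac{\delta k}{\log^\gamma(k+2)}\Big),\qquad k\ge0 .
\]
We write $\Q=\Q_1$.
\end{Dn}

The Kondratiev space $\SK_1$ consists of the $f=\sum f_\alpha e_\alpha$
with $\sum|f_\alpha|^2(2\mathbb N)^{\alpha q}<\infty$ for all $q$, where
$(2\mathbb N)^\alpha=\prod_m 2i_m$ for $\alpha=z_{i_1}\cdots z_{i_k}$. Since
$(2\mathbb N)^\alpha\ge2^{|\alpha|}$, we have $\SK_1\subset\Q_0\subset\Q$. The space
$\Q_0$ also contains $e^{-tN}f$ for every $f\in\W$ and $t>0$.

On matrices over $\M$ we use the unnormalized trace, still denoted by
$\tau$. The \emph{von Neumann rank} $\rk F$ of a matrix $F$ is the trace
of the support projection of $F^*F$. In one variable it is the integral
of the pointwise rank. An algebra has the \emph{Atiyah property} if all
its matrices have integer rank.

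Linnell \cite{Li} proved this property for group algebras of free
groups. For polynomials in free variables see Shlyakhtenko and
Skoufranis \cite{SS} and Mai, Speicher and Yin \cite{MSY}. Mai \cite{Ma}
excluded zero divisors in the finite Wigner chaos. Two recent papers
treat infinite series.
\begin{itemize}
\item Augat, Martin, Shamovich and Tornes \cite{AMST} treat power series
in finitely many operators, which may be free semicirculars, when the
row radius of convergence exceeds the row norm of the tuple. They
identify the rank with the inner rank.
\item Bunina, Miasnikov and Muliarchyk \cite{BMM} prove the Atiyah
property for exponentially square-summable series on torsion-free
subgroups of hyperbolic groups. They also note that it fails on
$\mathbb Z$ for the rates $\exp(-k^\alpha)$, $\alpha<1$.
\end{itemize}
Both positive results require exponential decay.

\subsection{The results and an outline of the paper}

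\begin{Tm}\label{main}
\begin{enumerate}[(a)]
\item If $0\le\gamma\le1$, every finite matrix over $\Q_\gamma$ has integer
von Neumann rank.
\item If $\gamma>1$, then $\Q_\gamma$ contains an element whose rank lies
strictly between $0$ and $1$.
\end{enumerate}
\end{Tm}

\begin{Tm}\label{group}
Let $\mathbb F$ be a nontrivial free group on at most countably many
generators, and let $\gamma\geq0$. Consider the elements $\sum c_ww$ of its
von Neumann algebra such that, for some $C,\delta>0$,
\[
\Big(\sum_{|w|=k}|c_w|^2\Big)^{1/2}\le
C\exp\Big(-\frac{\delta k}{\log^\gamma(k+2)}\Big),\qquad k\ge0 .
\]
All finite matrices of such elements have integer von Neumann rank if
and only if $\gamma\le1$.
\end{Tm}

The threshold is exact in the parameter $\gamma$. We do not reach the full
Denjoy--Carleman condition; see Remark \ref{open}. We also do not treat
the other groups of \cite{BMM} or the other operator tuples of \cite{AMST}.

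Two ideas come from earlier work. That a kernel survives suitable
difference quotients is the method of \cite{MSW,CS,Ma}. Replacing a
matrix by an infinite column with the same kernel and a more regular
range is the strategy of \cite{BMM}, where the column solves a
variational problem for an exponential weight. A difference quotient
turns a weight $\omega(k)$ into $\sum_{i<k}\omega(i)$, and this is dominated
by $\omega(k)$ only under exponential growth. So below the exponential
rate there is no invariant weighted space to work in. We instead let
the column evolve by a Riccati equation of strength $a$ for a finite
time $K$, and prove a Harnack-type inequality for its rate of growth.
The inequality bounds $a\log K$ times the distance from the rank to
$\mathbb Z$. Denjoy's rate allows $a\log K$ to stay constant as $K\to\infty$.

Section 2 introduces the operator which drives the Riccati equation.
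Section 3 proves the index inequality, and Section 4 studies the
equation. Theorems \ref{main} and \ref{group} are proved in Section 5,
together with their consequences for the algebra $\Q$. Section 6
concerns linear systems.

\section{The Wick product and a division operator}

Matrices over $\M$ may have countably many rows and columns, and are
always bounded operators between direct sums of copies of $\W$. The
operators $r_j$, $N$ and the projection $P$ onto $\mathbb C\one$ act
diagonally on such sums. The symbol $\Tr$ is the Hilbert space trace, to
be distinguished from $\tau$. For a matrix $x$ we put
$\|x\|_2^2=\tau(x^*x)$ and
\[
\partial_jx=xr_j-r_jx,\qquad \E(x)=\sum_j\|\partial_jx\|_{HS}^2 .
\]
This is Voiculescu's free difference quotient, written as a commutator
\cite{Vo}. It is dual to the Wick product, in the following sense. We
denote by $\bar\alpha$ the reversal of the word $\alpha$, so that
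$e_\alpha^*=e_{\bar\alpha}$ in $\M$.

\begin{Pn}
For $x\in\M$,
\begin{equation}\label{dual}
\langle(\partial_jx)e_{\bar\beta},e_\alpha\rangle
=\langle x\one,e_\alpha\otimes e_j\otimes e_\beta\rangle .
\end{equation}
For every matrix $x$ over $\M$ we have $(\partial_jx)^*=\partial_j(x^*)$ and
$\E(x)=\sum_kk\|x_{[k]}\|_2^2$.
\end{Pn}

\begin{proof}
Let $l_\alpha f=e_\alpha\otimes f$. If $x\one=e_\mu$, then
$x=\sum_{\mu=\alpha\nu}l_\alpha l_{\bar\nu}^*$ by Wick's formula \cite{BKS}. The
operator $l_\alpha$ commutes with $r_j$. The commutator
$l_{\bar\nu}^*r_j-r_jl_{\bar\nu}^*$ sends $e_{\bar\beta}$ to $\one$ if
$\nu=z_j\beta$, and to $0$ otherwise. This gives \eqref{dual} for such $x$,
and the general case follows by linearity and weak continuity. A word
of length $k$ has $k$ factorizations $\alpha z_j\beta$, which gives the formula
for $\E$. The formula for the adjoint holds because $r_j+r_j^*$ commutes
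with $\M$.
\end{proof}

Fix $n$. Let $\CC$ be the cone of positive operators $A$ on $\W^n$ with
\[
|A|_m:=\Tr\big((N+1)^mA\big)<\infty\qquad\text{for all }m .
\]
Write $A\in\CC$ as a countable sum $\sum_\mu\langle\cdot,v_\mu\rangle v_\mu$, and define rows
$T_\mu\in\M^{1\times n}$ by $T_\mu^*\one=v_\mu$. By \eqref{haag} and the
Cauchy--Schwarz inequality, $\|T_\mu\|\le C\|(N+1)^2v_\mu\|_2$. Hence the
matrix $T$ with rows $T_\mu$ is bounded, and $A=T^*PT$. We call $T$ a
\emph{column for $A$}. The matrix
\[
[A]=T^*T\in\M^{n\times n}
\]
depends only on $A$, because
\begin{equation}\label{dens}
\tau([A]x)=\Tr(Ax),\qquad x\in\M^{n\times n}.
\end{equation}
The map $A\mapsto[A]$ is additive and increasing, and $\|[A]\|\le C|A|_4$.
For a projection $p\in\M^{n\times n}$, the conditions $Ap=0$, $Tp=0$ and
$[A]p=0$ are equivalent.

\begin{Dn}
Let $T$ be a column for $A\in\CC$, and let $Z$ be the projection onto
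$(\ran T)^\perp$. We set
\[
\LL(A)=\sum_j(\partial_jT)^*\partial_jT,\qquad
\D(A)=\sum_j(\partial_jT)^*Z\,\partial_jT .
\]
We call $\D$ the division operator.
\end{Dn}

\begin{Pn}\label{LD}
The operators $\LL(A)$ and $\D(A)$ depend only on $A$ and belong to $\CC$.
Moreover:
\begin{enumerate}[(a)]
\item $\LL$ is additive and increasing, and
$\Tr\big(\binom Nk\LL(A)\big)=\Tr\big(\binom N{k+1}A\big)$.
\item $0\le\D(A)\le\LL(A)$, and $\D$ is increasing. If $A_i$ decreases to
$A$, then $\D(A_i)$ decreases to $\D(A)$.
\item If $p\in\M^{n\times n}$ is a projection and $Ap=0$, then $\D(A)p=0$.
\end{enumerate}
\end{Pn}

\begin{proof}
By \eqref{dual},
$\langle(\partial_jT_\mu)u,e_\alpha\rangle=\langle u\otimes e_j\otimes e_{\bar\alpha},v_\mu\rangle$
for $u\in\W^n$. Therefore
\[
\langle\LL(A)u,u\rangle=\sum_{|\alpha|\ge1}\langle A(u\otimes e_\alpha),u\otimes e_\alpha\rangle .
\]
Since $\sum_{i<m}\binom ik=\binom m{k+1}$, this proves (a) and shows that
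$\LL(A)\in\CC$. Clearly $0\le\D(A)\le\LL(A)$. Next,
\[
\langle\D(A)u,u\rangle=\inf_y\sum_j\|(\partial_jT)u-Ty_j\|^2 ,
\]
where $y=(y_j)$ runs over the finitely supported sequences in $\W^n$. For
fixed $u$ and $y$ the sum equals $\sum_\mu q(v_\mu)$, where $q$ is a nonnegative
hermitian form with $q(v)\le C\|(N+1)^2v\|_2^2$. So it is a positive linear
function of $A$, bounded by $C|A|_4$. This shows that $\D(A)$ is well
defined and increasing in $A$. If $A_i$ decreases to $A$ then
$|A_i-A|_4\to0$, and the last assertion of (b) follows by interchanging two
infima. Finally, $ZT=0$ gives $Z\,\partial_jT=-Zr_jT$, which proves (c).
\end{proof}

\section{A determinant identity and an index inequality}

The result of this section is the only source of integers in the paper.
It is related to the Fredholm module argument in \cite{Li}, but it
applies to operators which are not projections. We will use Duhamel's
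formula
\begin{equation}\label{duh}
\partial_je^{2\pi iX}=2\pi i\int_0^1e^{2\pi iuX}(\partial_jX)e^{2\pi i(1-u)X}\,du .
\end{equation}

\begin{Tm}\label{index}
There is an absolute constant $C$ with the following property. If $X$ is
a matrix over $\M$ with $0\le X\le1$, $\tau(X)<\infty$ and $\E(X)<\infty$, then
\[
\dist(\tau(X),\mathbb Z)\le C\big(\E(e^{2\pi iX})+\tau(X-X^2)\big).
\]
\end{Tm}

\begin{proof}
Suppose first that $X$ is any finite self-adjoint matrix of polynomials
in the $s_j$. Then each $\partial_jX$ is self-adjoint of finite rank, and only
finitely many are nonzero. Put
\[
X'=\sum_jr_jXr_j^*,\qquad U=e^{2\pi iX},\qquad U'=e^{2\pi iX'}=P+\sum_jr_jUr_j^* .
\]
Since the $r_j$ are isometries with $\sum r_jr_j^*=1-P$,
\begin{equation}\label{diff}
X-X'=XP+\sum_j(\partial_jX)r_j^*,\qquad U-U'=(U-1)P+\sum_j(\partial_jU)r_j^* .
\end{equation}
Both operators are of trace class. Let $e^{i\phi_\mu}$, $|\phi_\mu|\le\pi$, be the
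eigenvalues of the unitary $V=U'^*U$. By \eqref{diff},
\begin{equation}\label{hs}
\sum_\mu|e^{i\phi_\mu}-1|^2=\|U-U'\|_{HS}^2=\|U-1\|_2^2+\E(U).
\end{equation}
The logarithmic derivative of $u\mapsto\det(e^{-2\pi iuX'}e^{2\pi iuX})$ is the
constant $2\pi i\Tr(X-X')$. Hence
\begin{equation}\label{det}
\sum_\mu\phi_\mu\equiv2\pi\Tr(X-X')\pmod{2\pi}.
\end{equation}

We now compute $\sum\sin\phi_\mu=\operatorname{Im}\Tr(V-1)$. From \eqref{diff} and
the relations $PU'^*=P$, $r_j^*U'^*=U^*r_j^*$ we get
\[
\Tr(V-1)=\tau(U-1)+\sum_j\Tr\big(r_j^*(\partial_jU)U^*\big).
\]
By \eqref{duh}, $(\partial_jU)U^*=2\pi iY_j$, where
$Y_j=\int_0^1e^{2\pi iuX}(\partial_jX)e^{-2\pi iuX}du$ is self-adjoint. As
$r_j+r_j^*$ commutes with $X$,
\[
2\operatorname{Re}\Tr(r_j^*Y_j)=\Tr\big((r_j+r_j^*)Y_j\big)
=\Tr\big((r_j+r_j^*)\partial_jX\big)=2\operatorname{Re}\Tr(r_j^*\partial_jX).
\]
By \eqref{diff}, $\sum_j\operatorname{Re}\Tr(r_j^*\partial_jX)=\Tr(X-X')-\tau(X)$.
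Therefore
\[
\sum_\mu\sin\phi_\mu=\tau(\sin2\pi X)+2\pi\Tr(X-X')-2\pi\tau(X).
\]
Subtracting this from \eqref{det}, we obtain the identity
\[
\tau(2\pi X-\sin2\pi X)\equiv\sum_\mu(\phi_\mu-\sin\phi_\mu)\pmod{2\pi}.
\]
Since $|\phi-\sin\phi|\le C|e^{i\phi}-1|^2$ on $[-\pi,\pi]$, \eqref{hs} gives
\begin{equation}\label{ind}
\dist\big(\tau(2\pi X-\sin2\pi X),2\pi\mathbb Z\big)\le C\big(\|U-1\|_2^2+\E(U)\big).
\end{equation}

Now let $X$ be as in the statement. Compress it to a finite corner, take
the conditional expectation onto $W^*(s_1,\dots,s_d)$, and apply $\rho^N$
with $\rho<1$, which is a unital completely positive map \cite{BKS}. Then
truncate the chaos expansion, which converges in operator norm by
\eqref{haag}. In this way we obtain self-adjoint polynomial matrices $X_i$
with
\[
\|X_i\|\le2,\qquad \|X_i-X\|_2^2+\E(X_i-X)\to0 .
\]
In particular $X_i\to X$ strongly, and \eqref{duh} shows that
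$\E(e^{2\pi iX_i})\to\E(e^{2\pi iX})$. The two other terms in \eqref{ind} are of
the form $\tau(X_i\psi(X_i)X_i)$ with $\psi$ continuous, so they converge as
well. Thus \eqref{ind} holds for $X$. The theorem follows, because
$|\sin2\pi x|+|e^{2\pi ix}-1|^2\le C(x-x^2)$ on $[0,1]$.
\end{proof}

\section{A Riccati equation and an inequality for the rank}

We first apply Theorem \ref{index} to an operator which compares two
elements of $\CC$.

\begin{Pn}\label{energy}
Let $A,B\in\CC$ and $a,\lambda\in(0,1]$. Put
\[
h=[A],\quad b=[B],\quad c=a[\D(A+B)-\D(A)],\quad g=h+b/\lambda ,
\]
and $R_\eps=(g+\eps)^{-1}$. Assume that $a[\D(A)]\le2g$. Then
$\nu=\lim_{\eps\to0}\tau(hR_\eps)$ satisfies
\[
a\dist(\nu,\mathbb Z)\le C\liminf_{\eps\to0}\lambda^{-1}\tau\big((b+c)R_\eps hR_\eps\big),
\]
where $C$ is an absolute constant.
\end{Pn}

\begin{proof}
Let $S$ and $T$ be columns for $A$ and $B$. Put
\[
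\widetilde T=\begin{pmatrix}S\\ \lambda^{-1/2}T\end{pmatrix},\qquad
\Pi=\begin{pmatrix}X&E\\E^*&*\end{pmatrix}
=\lim_{\eps\to0}\widetilde TR_\eps\widetilde T^* .
\]
Since $\widetilde T^*\widetilde T=g$, this limit is increasing, and $\Pi$ is the range
projection of $\widetilde T$. As $\tau(\Pi)\le n$, the limit holds both strongly
and in $\|\cdot\|_2$. We have $0\le X\le1$, $\tau(X)=\nu$ and $EE^*=X-X^2$. With
$Y_\eps=R_\eps S^*$ it follows that
\[
\beta:=\tau(X-X^2)=\lim_{\eps\to0}\lambda^{-1}\tau(bY_\eps Y_\eps^*),\qquad
Y_\eps Y_\eps^*=R_\eps hR_\eps .
\]
Put $I_\eps=\lambda^{-1}\tau(cY_\eps Y_\eps^*)$ and $I=\liminf I_\eps$. We may assume that
$I<\infty$. By Theorem \ref{index} it suffices to prove that
\begin{equation}\label{goal}
\E(X)<\infty,\qquad \E(e^{2\pi iX})\le C(I+\beta)/a .
\end{equation}

\smallskip\noindent\emph{Step 1.}
The matrix $\binom ST$ is a column for $A+B$. Let $Z$ be the projection
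onto the orthogonal complement of its range, and put
\[
\begin{pmatrix}G_j\\G_j'\end{pmatrix}=Z\begin{pmatrix}\partial_jS\\ \partial_jT\end{pmatrix}.
\]
Then $\sum(G_j^*G_j+G_j'^*G_j')=\D(A+B)$. The range of $\partial_jS-G_j$ lies in
$\overline{\ran}\,S$, so that $\sum G_j^*G_j\ge\D(A)$. Hence
\[
\sum_jG_j'^*G_j'\le\D(A+B)-\D(A),\qquad \sum_jG_j^*G_j\le\D(A+B).
\]
For a sequence of operators write $\|G\|_{HS}^2=\sum_j\|G_j\|_{HS}^2$. We use
\eqref{dens}, the bound $a[\D(A+B)]\le2g+c$, and the inequality
$Y_\eps^*gY_\eps\le X$. For every contraction $x$ over $\M$ they give
\begin{equation}\label{G}
\|G'Y_\eps\|_{HS}^2\le\frac{\lambda I_\eps}a,\qquad
\|GY_\eps x\|_{HS}^2\le\frac{2\tau(x^*Xx)+I_\eps}a .
\end{equation}
By the definition of $Z$ we also have $S^*G_j+T^*G_j'=0$. Multiplying by
$SR_\eps$ and letting $\eps\to0$, we get
\begin{equation}\label{orth}
XG_j=-\lambda^{1/2}EG_j' .
\end{equation}

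\smallskip\noindent\emph{Step 2.}
Since $\Pi$ is a projection and $\partial_j\Pi$ is self-adjoint, $\partial_j\Pi$ is the sum
of $(1-\Pi)(\partial_j\Pi)\Pi$ and its adjoint. Let $\Phi_j$ be the upper left corner
of $(1-\Pi)(\partial_j\Pi)\Pi$, so that
\[
\partial_jX=\Phi_j+\Phi_j^* .
\]
Differentiating $\Pi\widetilde T=\widetilde T$ gives
\[
(\partial_j\Pi)\widetilde T=(1-\Pi)\,\partial_j\widetilde T
=(1-\Pi)\begin{pmatrix}G_j\\ \lambda^{-1/2}G_j'\end{pmatrix}.
\]
The second equality holds because multiplication of the lower block by
$\lambda^{-1/2}$ maps the closed range of $\binom ST$ onto that of $\widetilde T$. We
multiply on the right by $R_\eps\widetilde T^*$ and obtain, as strong limits,
\[
\Phi_j=\lim_{\eps\to0}\big((1-X)G_j-\lambda^{-1/2}EG_j'\big)Y_\eps
\]
and, by \eqref{orth},
\[
X\Phi_j=-\lim_{\eps\to0}\big(\lambda^{1/2}(1-X)+\lambda^{-1/2}X\big)EG_j'Y_\eps .
\]
The Hilbert--Schmidt norm is lower semicontinuous under strong limits.
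So \eqref{G}, with $x=1$ and with $x=1-X$, shows that $\|\Phi\|_{HS}<\infty$ and
\begin{equation}\label{Phi}
\|X\Phi\|_{HS}+\|\Phi(1-X)\|_{HS}\le C\sqrt{(I+\beta)/a}.
\end{equation}
In particular $\E(X)<\infty$.

\smallskip\noindent\emph{Step 3.}
Left and right multiplication by $X$ are commuting self-adjoint
operators on the Hilbert--Schmidt class, with spectra in $[0,1]$. By
\eqref{duh}, $\partial_je^{2\pi iX}$ is obtained by applying to $\partial_jX$ a function
$m(x,y)$ of these two operators, and
\[
|m(x,y)|=\frac{2|\sin\pi(x-y)|}{|x-y|}\le8(1-|x-y|)
=8\min(x+1-y,\;y+1-x).
\]
We use the first entry of the minimum for $\Phi_j$ and the second for
$\Phi_j^*$. This gives
\[
\E(e^{2\pi iX})^{1/2}\le16\,\|X\Phi+\Phi(1-X)\|_{HS},
\]
and \eqref{goal} follows from \eqref{Phi}.
\end{proof}

We turn to the equation $\dot A=A_0-A+a\D(A)$. Define
\[
\pi_0=1,\qquad \pi_{k+1}(t)=\int_0^te^{-u}\pi_k(t-u)\,du .
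\]
These functions are increasing, and $\pi_k(t)\le\min(1,t^k/k!)$. For
$A_0\in\CC$ and $a>0$ put
\begin{equation}\label{Lam}
\Lambda(t)=\sum_{k\ge0}a^k\pi_k(t)\LL^k(A_0).
\end{equation}

\begin{Pn}\label{ric}
Let $p\in\M^{n\times n}$ be a projection with $A_0p=0$, and assume that
$\Lambda(t_0)\in\CC$. There is an increasing function $A:[0,t_0]\to\CC$ such that
$A(t)p=0$, $A(t)\le\Lambda(t)$ and
\begin{equation}\label{riceq}
A(t)=A_0+a\int_0^te^{-u}\,\D(A(t-u))\,du .
\end{equation}
\end{Pn}

\begin{proof}
For an increasing function $A\le\Lambda$ with values in $\CC$, let $\Psi(A)$ be the
right side of \eqref{riceq}, the integral being taken weakly. It is again
an increasing function, and $\Psi$ preserves order. The function $\Lambda$
satisfies \eqref{riceq} with $\LL$ in place of $\D$, so $\Psi(A)\le\Lambda$.

Among the positive operators which are dominated by $\Lambda(t)$ and vanish on
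$\ran p$ there is a largest one, the shorted operator \cite{AT}. Call it
$A^{(0)}(t)$; it increases with $t$. By Proposition \ref{LD}(c),
$\Psi(A^{(0)})$ vanishes on $\ran p$. Hence $\Psi(A^{(0)})\le A^{(0)}$, and the
iterates $\Psi^i(A^{(0)})$ decrease. Their limit solves \eqref{riceq}, by
Proposition \ref{LD}(b) and dominated convergence.
\end{proof}

\begin{Tm}\label{ineq}
Let $F$ be a finite matrix over $\M$ with $n$ columns and rank $\theta$, such
that $A_0=F^*PF\in\CC$. Let $0<a\le1$ and $K\ge2$, and assume that
$\Lambda(3K)\in\CC$. Put
\[
\sigma=\theta-\tau\big(F^*F(F^*F+K^{-1/4})^{-1}\big)+K^{-1/4}\Tr\Lambda(3K).
\]
Then, with an absolute constant $C$,
\[
a\log K\,\big(\dist(\theta,\mathbb Z)-\sigma\big)\le C\big(\sigma+nK^{-1/4}\big).
\]
\end{Tm}

\begin{proof}
Let $p$ be the projection onto $\ker F$, and let $A(t)$ be given by
Proposition \ref{ric} with $t_0=3K$. Put
\[
h_0=F^*F,\qquad h(t)=[A(t)],\qquad d(t)=a[\D(A(t))],
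\]
and, for $K\le t\le2K$,
\[
b(t)=h(t+1)-h(t),\qquad c(t)=d(t+1)-d(t).
\]
The function $d$ is bounded and increasing. It is norm continuous
wherever the increasing scalar function $|\D(A(t))|_4$ is continuous. By
\eqref{riceq}, $h$ is Lipschitz, and outside a countable set
\[
\dot h=h_0-h+d\ge0,\qquad \dot b=c-b .
\]
Since $d$ is increasing, \eqref{riceq} also gives
\[
h(t+1)-h_0\ge e^{-1}(h(t)-h_0)+(1-e^{-1})d(t),
\]
that is, $b\ge(1-e^{-1})\dot h$. For $0<\lambda\le1$ and $g=h+b/\lambda$ we conclude that
\begin{equation}\label{dh}
\dot h\le2b\le2\lambda g,\qquad d\le h+\dot h\le2g .
\end{equation}
Thus Proposition \ref{energy} applies to $A(t)$ and $B=A(t+1)-A(t)$.

Put $R=(g+\eps)^{-1}$ and $\nu_\eps(t,\lambda)=\tau(hR)$. This function increases
with $\lambda$, and it increases to a limit $\nu(t,\lambda)$ as $\eps$ decreases to $0$.
Since $h\le g$ and $gp=0$, we have $0\le\nu_\eps\le\theta$. Differentiation gives
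\[
\lambda\frac{\partial\nu_\eps}{\partial\lambda}=\frac1\lambda\tau(bRhR),\qquad
\frac{\partial\nu_\eps}{\partial t}=\tau\big(\dot h(R-RhR)\big)-\frac1\lambda\tau\big((c-b)RhR\big).
\]
By \eqref{dh}, $\tau(\dot h(R-RhR))\le\tau(\dot hR)\le2\lambda n$. Hence
\begin{equation}\label{harnack}
\frac1\lambda\tau\big((b+c)RhR\big)\le-\frac{\partial\nu_\eps}{\partial t}
+2\lambda\frac{\partial\nu_\eps}{\partial\lambda}+2\lambda n .
\end{equation}

Let $\lambda_0=K^{-1/2}$ and $\lambda_1=\eps_0=K^{-1/4}$, and put
$\sigma(t)=\theta-\nu_{\eps_0}(t,\lambda_0)$. By monotonicity,
\begin{equation}\label{mono}
0\le\theta-\nu_\eps(t,\lambda)\le\sigma(t),\qquad \lambda\ge\lambda_0,\quad\eps\le\eps_0 .
\end{equation}
We claim that
\begin{equation}\label{sig}
\frac1K\int_K^{2K}\sigma(t)\,dt\le\sigma .
\end{equation}
Indeed, let $y=b/\lambda_0+\eps_0$ and $R_0=(h_0+\eps_0)^{-1}$. The quantity
$\tau(h(h+y)^{-1})=n-\tau(y(h+y)^{-1})$ increases with $h$, and $h\ge h_0$.
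Moreover $(h_0+y)^{-1}\ge R_0-R_0bR_0/\lambda_0$ and $R_0h_0R_0\le1/\eps_0$. Therefore
\[
\nu_{\eps_0}(t,\lambda_0)\ge\tau(h_0R_0)-\frac{\tau(b(t))}{\lambda_0\eps_0}.
\]
Since $\int_K^{2K}\tau(b(t))\,dt\le\tau(h(2K+1))\le\Tr\Lambda(3K)$ and
$K\lambda_0\eps_0=K^{1/4}$, the claim follows.

We now integrate \eqref{harnack} over $[K,2K]\times[\lambda_0,\lambda_1]$ against
$\frac{dt}K\frac{d\lambda}\lambda$, a measure of total mass $\frac14\log K$. The left side
is nonnegative. Proposition \ref{energy}, Fatou's lemma, \eqref{mono} and
\eqref{sig} give
\[
a\iint\dist(\nu(t,\lambda),\mathbb Z)\,\frac{dt}K\frac{d\lambda}\lambda
\le C\Big(\frac{n\log K}{4K}+2\sigma+2nK^{-1/4}\Big).
\]
By \eqref{mono}, $\dist(\nu(t,\lambda),\mathbb Z)\ge\dist(\theta,\mathbb Z)-\sigma(t)$. So the double
integral is at least $\frac14\log K\,(\dist(\theta,\mathbb Z)-\sigma)$, and the theorem
follows.
\end{proof}

\section{The algebra of quasi-analytic stochastic test functions}

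We now specialize Theorem \ref{ineq} to Denjoy's rate.

\begin{proof}[Proof of Theorem \ref{main}]
(a) It suffices to treat $\gamma=1$. Let $F$ be a finite matrix with
$\|F_{[i]}\|_2\le C\exp(-\delta i/\log(i+2))$, and let $A_0=F^*PF$. By Proposition
\ref{LD}(a),
\[
m_k:=\Tr\LL^k(A_0)=\sum_i\binom ik\|F_{[i]}\|_2^2
\le C'\sup_i\frac{i^k}{k!}\exp\Big(-\frac{\delta i}{\log(i+2)}\Big).
\]
If $i\le k^2$, then $\log(i+2)\le2\log(k+2)$, and the inequality
$x^k/k!\le e^x$ bounds the expression under the supremum by
$(2\delta^{-1}\log(k+2))^k$. If $i>k^2$, then $i^k\le\exp(\sqrt i\log i)$, and the
expression is bounded by a constant depending only on $\delta$. Thus, with
$\kappa=\max(2/\delta,2)$,
\[
m_k\le C''\big(\kappa\log(k+2)\big)^k .
\]
For large $K$ take $a=1/(4\kappa\log K)$. For every $l$,
\[
\Tr\Big(\binom Nl\Lambda(3K)\Big)\le\sum_k\frac{(3aK)^k}{k!}\,m_{k+l}<\infty ,
\]
so that $\Lambda(3K)\in\CC$. The $k$-th term of $\Tr\Lambda(3K)$ is at most
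\[
C''\pi_k(3K)\Big(\frac{\log(k+2)}{4\log K}\Big)^k .
\]
If $k+2\le K^2$, this is at most $C''2^{-k}$. If $k+2>K^2$ and $K$ is large,
the same bound follows from $\pi_k(3K)\le(3eK/k)^k$. Hence
$\Tr\Lambda(3K)\le2C''$, and the number $\sigma$ in Theorem \ref{ineq} tends to $0$ as
$K\to\infty$. Since $a\log K=1/(4\kappa)$ does not depend on $K$, that theorem
gives $\dist(\rk F,\mathbb Z)=0$.

(b) Apply Theorem \ref{ingham} with $\eta(t)=\log^{-\gamma}(t+2)$ and the
interval $(0,\pi/2)$. Define $f$ on $(-2,2)$ by
$f(2\cos x)\sin x=\varphi(x)$, $0<x<\pi$. In the variable $x$ the semicircle law
is $\frac2\pi\sin^2x\,dx$, and $e_{z_1^k}$ is the function $\sin((k+1)x)/\sin x$.
So the chaos coefficients of $f(s_1)$ are
$\frac2\pi\int_0^\pi\varphi(x)\sin((k+1)x)\,dx$, and $f(s_1)\in\Q_\gamma$. Its rank is the
semicircle measure of $\{f\ne0\}$, which lies in $(0,1/2]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{group}]
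For $\gamma>1$, regard the function $\varphi$ of the preceding proof as a function
on the circle and apply it to one generator. The resulting element has
rank in $(0,1/4]$.

For $\gamma\le1$ we embed the group in $\Q$. The function $\tau(e^{its_j})=J_1(2t)/t$
has a zero $t_*>0$. Put $v_j=e^{it_*s_j}$, so that $\tau(v_j^{\pm1})=0$. The power
series of the exponential shows that $\|2^Nv_j^{\pm1}\|_2\le C_0:=e^{4t_*}$. Let
$\iota$ be the homomorphism which sends the $j$-th generator of $\mathbb F$ to
$v_{2j-1}v_{2j}$.

If $w$ is a reduced word of length $k\geq1$, then
$\iota(w)=v_{i_1}^{\pm1}\cdots v_{i_{2k}}^{\pm1}$, where consecutive indices are
distinct and the sequence of indices determines $w$. Since the factors
have trace zero,
\[
\iota(w)\one=(v_{i_1}^{\pm1}\one)\otimes\cdots\otimes(v_{i_{2k}}^{\pm1}\one).
\]
This vector is supported on the words $z_{i_1}^{m_1}\cdots z_{i_{2k}}^{m_{2k}}$ with
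positive exponents. Thus $\tau(\iota(w))=0$, different $w$ have disjoint
supports, and $\|2^N\iota(w)\|_2\le C_0^{2k}$. In particular $\iota$ extends to a
trace-preserving embedding of the von Neumann algebra of $\mathbb F$ into $\M$,
and such an embedding preserves ranks.

Let $x=\sum c_ww$, and choose $\zeta>0$ with $C_0^{4\zeta}=2$. Then
\[
\|\iota(x)_{[m]}\|_2^2\le\sum_w|c_w|^2\min\big(1,C_0^{4|w|}4^{-m}\big)
\le2^{-m}\|x\|_2^2+\sum_{|w|>\zeta m}|c_w|^2 .
\]
If $x$ satisfies the hypothesis with $\gamma\le1$, it follows that $\iota(x)\in\Q$.
Theorem \ref{main}(a) completes the proof.
\end{proof}

Let $\mathcal U$ be the algebra of operators affiliated with $\M$. The rank
extends to matrices over $\mathcal U$. It is unchanged by multiplication by
invertible matrices, and a square matrix is invertible exactly when its
rank equals its size.

\begin{Pn}\label{field}
The space $\Q$ is a $*$-algebra for the operator product, and the
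following hold.
\begin{enumerate}[(a)]
\item Every nonzero $f\in\Q$ is injective and has dense range. The law of
a non-constant self-adjoint element of $\Q$ has no atoms.
\item For every nonzero projection $q\in\M$, the space $q\W$ is dense in
$\SK_{-1}$.
\item Let $\mathcal F$ be the set of elements $uA^{-1}v\in\mathcal U$, where $u$ is a row,
$v$ is a column and $A$ is a square matrix over $\Q$, all finite, and $A$ is
invertible over $\mathcal U$. Then $\mathcal F$ is a skew field containing $\Q$. The von
Neumann rank of a finite matrix over $\mathcal F$ equals its rank over $\mathcal F$.
\end{enumerate}
\end{Pn}

\begin{proof}
Write $f_{>k}=\sum_{i>k}f_{[i]}$ and $f_{\le k}=f-f_{>k}$. The product
$f_{\le k}g_{\le k}$ has no components of order greater than $2k$. Hence
\[
\|(fg)_{>2k}\|_2\le\|f_{>k}\|_2\|g\|+\|f_{\le k}\|\,\|g_{>k}\|_2 .
\]
With \eqref{haag}, this shows that $\Q$ is an algebra. It is clearly closed
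under adjoints.

(a) A nonzero element has positive rank, hence rank one. Apply this also
to $f-t$ for real $t$.

(b) The dual of $\SK_{-1}$ is $\SK_1$, since the latter is a reflexive
Fr\'echet space \cite{AS}. If $f\in\SK_1$ is orthogonal to $q\W$, then $qf=0$,
and $f=0$ by (a). The Hahn--Banach theorem gives the density.

(c) The argument is the standard one; see \cite{Li,MSY}. Block diagonal
and block triangular matrices show that $\mathcal F$ is closed under sums and
products. Let $x=uA^{-1}v\ne0$, with $A$ of size $m$. The matrix
$H=\left(\begin{smallmatrix}A&v\\u&0\end{smallmatrix}\right)$ has rank $m+\rk x$. By Theorem
\ref{main}, $\rk x=1$. So $H$ and $x$ are invertible, and $-x^{-1}$ is the last
diagonal entry of $H^{-1}$, which belongs to $\mathcal F$. The assertion about
ranks follows by Gaussian elimination.
\end{proof}

\begin{Rk}\label{open}{\rm
The proof of Theorem \ref{main}(b) gives a counterexample with decay
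$\exp(-k\eta(k))$ for every $\eta$ as in Theorem \ref{ingham}, for instance for
$\eta(k)=1/(\log k\,(\log\log k)^2)$ at large $k$. In one variable the identity
theorem holds for sufficiently regular $\eta$ as soon as
$\sum\eta(k)/k=\infty$, by Carleman's theorem \cite{Ca}. We have not proved
this in several non-commuting variables. The case
$\eta(k)=1/(\log k\,\log\log k)$ remains open.}
\end{Rk}

\section{Applications to linear systems with free random coefficients}

Consider the state space equations
\[
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k ,
\]
where $A\in\Q^{n\times n}$, $B\in\Q^{n\times m}$ and $C\in\Q^{q\times n}$ act as operators on
columns of elements of $\W$. An initial state produces zero output under
zero input exactly when it belongs to $\bigcap_{k\ge0}\ker CA^k$. Since the
coefficients do not commute, the Cayley--Hamilton theorem is not
available to bound the number of observations needed. Theorem
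\ref{main} takes its place. It also gives a criterion for realizing an
impulse response $(h_k)$ in the form $h_k=CA^kB$, if coefficients in the skew
field $\mathcal F$ are allowed.

\begin{Tm}
\begin{enumerate}[(a)]
\item Let $A\in\Q^{n\times n}$ and $C\in\Q^{q\times n}$. The subspace
$\bigcap_{k\ge0}\ker CA^k$ of $\W^n$ has integer von Neumann dimension and equals
$\bigcap_{k<n}\ker CA^k$. The equality can fail for coefficients in $\Q_\gamma$,
for every $\gamma>1$.
\item Let $h_k\in\Q^{q\times m}$, $k\ge0$. Let $\rho$ be the supremum of the von Neumann
ranks of the finite sections of the Hankel matrix $(h_{i+j})_{i,j\ge0}$. If
$\rho<\infty$, then $\rho$ is an integer and $h_k=CA^kB$ for matrices over $\mathcal F$,
with $A$ of size $\rho$. Conversely, suppose that $h_k=C'A'^kB'$ for finite
matrices over $\mathcal U$, with $A'=eA'e$ and $B'=eB'$ for a projection $e$. Then
$\rho\le\tau(e)$.
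\end{enumerate}
\end{Tm}

\begin{proof}
(a) The spaces $V_i=\bigcap_{k<i}\ker CA^k$ decrease, starting from $V_0=\W^n$.
They have integer dimensions by Theorem \ref{main}. If $V_i=V_{i+1}$, then
$AV_i\subset V_i$, and the sequence is constant from $i$ on. A strict inclusion
lowers the dimension by at least one, so the sequence is constant from
$n$ on.

For $\gamma>1$ take $n=q=1$, $A=s_2$, and $C=f(s_1)$ as in the proof of Theorem
\ref{main}(b). Let $p\ne0$ be the projection onto $\ker C$. By freeness,
$\|CAp\|_2=\|C\|_2\|p\|_2\ne0$. Thus $V_2\ne V_1$.

(b) By Proposition \ref{field}(c), the columns of the Hankel matrix span a
right $\mathcal F$-vector space $V$ of dimension $\rho$. We may now use the classical
shift realization; see \cite{Fl}. The upward shift by $q$ entries is right
$\mathcal F$-linear and preserves $V$. Choose a basis of $V$. Let $A$ be the matrix
of the shift, let $B$ consist of the coordinates of the first block column,
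and let $C$ consist of the first $q$ entries of the basis vectors. Then
$CA^kB=h_k$. For the converse, $h_{i+j}=(C'A'^i)\,e\,(A'^jB')$, so every finite
section factors through $e$.
\end{proof}

Thus, for impulse responses with values in $\Q$, nothing is gained by
allowing state spaces of fractional von Neumann dimension: the least
possible dimension, when finite, is an integer, and it is attained
over $\mathcal F$.

\end{document}
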